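# A short proof of the large sample theorem for frequentist multiple imputation in Cox regression

Claude

*Autonomous unpublished manuscript*

**Abstract**
When covariates in a Cox model are incompletely recorded, one may fill in the gaps several times from a fitted compatible model and average the resulting Cox and Breslow estimators. Eriksson, Martinussen and Nielsen (2020) proved that these averages are jointly asymptotically Gaussian. We give a short proof of their theorem under the same assumptions. Each imputation is coupled with an ideal one, drawn at the true parameter, so that only $O_P(n^{1/2})$ of the $n$ records differ. Chebyshev's inequality reduces the effect of those records to a linear function of the initial estimator, and the ordinary central limit theorem gives the limit. The proof needs neither a conditional central limit theorem nor an entropy bound for the space of cumulative hazards.

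**Keywords** Asymptotic linearity · Breslow estimator · Maximal coupling · Missing covariates · Weak convergence

## 1 Introduction

In the regression model of Cox (1972), a subject with covariates $X=x$ has hazard

$$\alpha(t)\exp(\beta^\top x), \tag{1}$$

with $\alpha$ left unspecified. Missing components of $X$ are commonly handled by multiple imputation. White and Royston (2009) studied how the censored outcome should enter the imputation model, and Bartlett et al. (2015) showed how to draw imputations compatible with (1).

For parametric models, the large sample theory goes back to Wang and Robins (1998) and Robins and Wang (2000); see also Tsiatis (2006, Chapter 14). They compare the actual imputations with ideal ones drawn at the true parameter, and justify the comparison by stochastic equicontinuity. Eriksson et al. (2020) observed that this property can fail in the Cox model, and proved joint weak convergence of the regression and cumulative hazard estimators by another route. They control conditional means through the bracketing entropy of the class of monotone functions. They treat the imputation noise with a conditional Lindeberg–Feller theorem along subsequences, an asymptotic independence lemma of Schenker and Welsh (1988), and a separate tightness argument.

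We know of no other proof of their theorem. In related work, Guan and Yang (2024) give a martingale representation of multiple-imputation estimators, and Zhang and Li (2026) treat linear contrasts of Cox coefficients for a different, penalized procedure in diverging dimension.

Here we return to the comparison with ideal imputations and show that it needs no equicontinuity. The theorem concerns only the law of the imputations, so we may choose the ideal ones to agree with them as often as possible. After one variance bound, what remains is the complete-data algebra familiar from Andersen and Gill (1982).

The tools are not new. Maximal coupling is classical (Lindvall 1992), and Fan et al. (2023) couple draws from estimated and true distributions in their study of knockoffs. The linear term that accounts for the initial estimator is that of Wang and Robins, in the form given by Eriksson et al. The finite-net argument in Lemma 1 follows van der Vaart and Wellner (2007, Theorem 2.3), and Lemma 4(b) is a variant of Kosorok (2008, Lemma 4.2). Our contribution is to use the coupling in place of the conditional limit theory. All four lemmas are proved below.

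## 2 Frequentist multiple imputation for Cox regression

The full data are $n$ independent copies of $Z=(T,\Delta,X)$, where $T\in[0,\tau]$ is a right-censored event time, $\Delta$ indicates an event, and $X\in\mathbb R^p$. Given $X$, the event time follows (1) and is independent of the censoring time. The covariates have density $p_X(x,\theta)$, with $\theta\in\mathbb R^d$. We put $A(t)=\int_0^t\alpha(u)\,du$ and $\phi=(\beta,A,\theta)$, and mark true values with the subscript $0$.

For each subject one observes $W=\{\mathcal C,G_{\mathcal C}(Z)\}$. This consists of the missingness or coarsening pattern $\mathcal C$, the pair $(T,\Delta)$, and the part of $X$ that the pattern reveals. Under Assumptions 3 and 6 of the appendix, the likelihood factors for missingness and censoring are functions of $W$, as is $\alpha(T)^\Delta$. They cancel from the conditional density of $X$ given $W=w$, which is therefore

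$$k_\phi(x|w)\ \propto\ \exp\{\delta\beta^\top x-A(t)e^{\beta^\top x}\}\,p_X(x,\theta). \tag{2}$$

Here $(t,\delta)$ is read from $w$, and the density is taken with respect to a reference measure $\nu_w$ on the covariate values compatible with $w$.

Let $\hat\phi^I$ be an initial estimator computed from $W_1,\dots,W_n$, and fix $m\ge1$. Given the observed data, the imputations $X_{ij}$, for $i\le n$ and $j\le m$, are drawn independently from $k_{\hat\phi^I}(\cdot|W_i)$. Put $Z_{ij}=(T_i,\Delta_i,X_{ij})$. The sample $Z_{1j},\dots,Z_{nj}$ yields a maximum partial likelihood estimator $\hat\beta_j$ and a Breslow estimator $\hat A_j$, and we study

$$\hat\beta=m^{-1}\sum_{j=1}^m\hat\beta_j,\qquad \hat A=m^{-1}\sum_{j=1}^m\hat A_j .$$

## 3 Asymptotics

Let $N(t)=I(T\le t,\Delta=1)$ and $Y(t)=I(T\ge t)$. For $k=0,1,2$ put $s_k(t)=E\{Y(t)X^{\otimes k}e^{\beta_0^\top X}\}$, and let $e=s_1/s_0$. The full-data martingale and efficient score are

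$$M(t)=N(t)-\int_0^tY e^{\beta_0^\top X}\,dA_0,\qquad S^F_{\rm eff}(Z)=\int_0^\tau (X-e)\,dM .$$

The full-data information is $I^F=\operatorname{var}S^F_{\rm eff}(Z)=\int_0^\tau(s_2/s_0-e^{\otimes2})s_0\,dA_0$.

Let $\mathbb B$ be the space of triples $h=(h_\beta,h_A,h_\theta)$, with $h_A$ a bounded Borel function on $[0,\tau]$, normed by $\|h\|=|h_\beta|+\|h_A\|_\infty+|h_\theta|$. Write $\dot\ell(x)$ for the score of $p_X(x,\theta)$ at $\theta_0$. The logarithmic derivative at $\phi_0$ of the right side of (2), in the direction $h$, is

$$\mathcal S(z)h=\{\delta-A_0(t)e^{\beta_0^\top x}\}x^\top h_\beta-e^{\beta_0^\top x}h_A(t)+\dot\ell(x)^\top h_\theta .$$

For bounded measurable $f$ define

$$D_fh=E\big(f(Z)\,[\mathcal S(Z)h-E\{\mathcal S(Z)h\mid W\}]\big), \tag{3}$$

and write $D_{\rm eff}$ for the case $f=S^F_{\rm eff}$. The influence function of $\hat\phi^I$ is denoted by $q$, so that

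$$h_n:=n^{1/2}(\hat\phi^I-\phi_0)=n^{-1/2}\sum_{i=1}^nq(W_i)+o_P(1). \tag{4}$$

**Theorem 1** (Eriksson et al. 2020) *Under Assumptions 1–8, $n^{1/2}(\hat\beta-\beta_0,\hat A-A_0)$ has a tight, centered Gaussian weak limit in $\mathbb R^p\times\ell^\infty[0,\tau]$. The first component of the limit has covariance matrix $(I^F)^{-1}\Sigma(I^F)^{-1}$, where*

$$\Sigma=m^{-1}E\big[\operatorname{var}\{S^F_{\rm eff}(Z)\mid W\}\big]+\operatorname{var}\big[E\{S^F_{\rm eff}(Z)\mid W\}+D_{\rm eff}\,q(W)\big].$$

***Remark 1*** The proof also gives an expansion in probability. Let $v_t(Z)=\int_0^t dM/s_0$ and $H(t)=\int_0^te\,dA_0$. With the ideal imputations $Z^0_{ij}$ of Sect. A.2, put

$$\begin{aligned}\xi_i&=m^{-1}\sum_{j=1}^mS^F_{\rm eff}(Z^0_{ij})+D_{\rm eff}\,q(W_i),\\ \rho_i(t)&=m^{-1}\sum_{j=1}^mv_t(Z^0_{ij})+D_{v_t}q(W_i)-H(t)^\top(I^F)^{-1}\xi_i .\end{aligned}$$

The pairs $(\xi_i,\rho_i)$ are independent and identically distributed (i.i.d.), and uniformly in $t$,

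$$n^{1/2}\big(\hat\beta-\beta_0,\ \hat A(t)-A_0(t)\big)=n^{-1/2}\sum_{i=1}^n\big((I^F)^{-1}\xi_i,\ \rho_i(t)\big)+o_P(1). \tag{5}$$

***Remark 2*** Eriksson et al. use the sums in (5) as approximations in distribution. That they are also approximations in probability is consistent with the failure of stochastic equicontinuity. We couple imputations at just two parameter values, $\hat\phi^I$ and $\phi_0$, and never form a process of imputations indexed by $\phi$.

The idea of the proof is as follows. Under the coupling, $Z_{ij}\ne Z^0_{ij}$ has conditional probability $O_P(n^{-1/2})$ given the observed data. For bounded $f$, the sum $n^{-1/2}\sum_i\{f(Z_{ij})-f(Z^0_{ij})\}$ therefore has conditional variance $O_P(n^{-1/2})$. It may be replaced by its conditional mean, which is $D_fh_n+o_P(1)$. Taking $f=S^F_{\rm eff}$ and $f=v_t$ leads to (5).

# A Appendix

## A.1 Assumptions

The assumptions and their numbering are those of Eriksson et al. (2020). We omit two clauses that the proof does not use: compactness of the parameter sets in Assumption 1, and estimability of the variance of $q$ in Assumption 7.

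**Assumption 1** $A_0$ is continuously differentiable and strictly increasing, with $A_0(0)=0$.

**Assumption 2** The covariates take values in a bounded set.

**Assumption 3** The data are missing or coarsened at random: $pr(\mathcal C=r\mid Z=z)$ depends on $z$ only through $G_r(z)$.

**Assumption 4** $I^F$ is nonsingular.

**Assumption 5** Follow-up ends at $\tau<\infty$, and $pr(T=\tau)>0$.

**Assumption 6** The censoring distribution involves neither $\phi$ nor covariates that may be missing.

**Assumption 7** Expansion (4) holds, and the normalized sum in it has a tight Gaussian weak limit in $\mathbb R^p\times\ell^\infty[0,\tau]\times\mathbb R^d$.

**Assumption 8** Near $\phi_0$, the map $\phi\mapsto k_\phi(x|w)$ is Lipschitz for the $L_2$-norm, with a constant $b(x|w)$ such that $\sup_w\int b(x|w)\,d\nu_w(x)<\infty$.

As in the original, the objects in the theorem are taken to be defined. Thus $p_X(x,\cdot)$ is differentiable at $\theta_0$ with gradient $p_X(x,\theta_0)\dot\ell(x)$. Also, $h_n$ and $q$ are jointly measurable in the data and $t$, so they take values in the closed subspace $\mathbb B$. Below, $C$ is a constant that may change from line to line, vectors are treated coordinatewise, and probabilities are outer probabilities where necessary.

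We use Assumption 8 in the following form: for all $\phi,\phi'$ in a ball of $\mathbb B$ around $\phi_0$,

$$|k_\phi(x|w)-k_{\phi'}(x|w)|\le b(x|w)\|\phi-\phi'\|,\qquad \int b(x|w)\,d\nu_w(x)\le C. \tag{6}$$

This requires nothing extra. Assumption 8 gives (6) for $k_{(\beta_0,A_0,\theta)}$ as a function of $\theta$. By (2), $k_\phi$ arises from this density on multiplying by $\exp\{\delta(\beta-\beta_0)^\top x-A(t)e^{\beta^\top x}+A_0(t)e^{\beta_0^\top x}\}$ and renormalizing. Near $\phi_0$, the multiplier and the normalizing constant are bounded away from $0$ and $\infty$ and are Lipschitz for $\|\cdot\|$, uniformly in $(x,w)$. Hence (6) holds after replacing $b$ by $C(b+k_{\phi_0})$.

## A.2 Lemmas

Besides elementary properties of weak convergence, we use three textbook facts.

* **(F1)** If $f_t(z)$ is bounded, measurable in $z$ and nondecreasing in $t$, then for i.i.d. $Z_i$ the process $n^{-1/2}\sum_i\{f_t(Z_i)-Ef_t(Z)\}$ has a tight weak limit in $\ell^\infty[0,\tau]$ (van der Vaart and Wellner 1996, Example 2.11.16).
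* **(F2)** An asymptotically tight sequence of bounded processes whose finite-dimensional distributions converge has a tight weak limit (van der Vaart and Wellner 1996, Theorem 1.5.4).
* **(F3)** For i.i.d. random vectors $\zeta_i$, the sum $n^{-1/2}\sum_i\zeta_i$ converges in distribution if and only if $E|\zeta_1|^2<\infty$ and $E\zeta_1=0$. The limit is then $N(0,\operatorname{var}\zeta_1)$ (Ledoux and Talagrand 1991, Section 10.1).

**Lemma 1** *Let $\mathbb D$ be a subset of a normed space. Let $G_n:\mathbb D\to\mathbb R$ be random functions with Lipschitz constants $L_n=O_P(1)$, such that $G_n(y)=o_P(1)$ for each fixed $y$.*

*(a) If $\mathbb D$ is compact, then $\sup_{\mathbb D}|G_n|=o_P(1)$.*

*(b) If $y_n$ is asymptotically tight, then $G_n(y_n)I(y_n\in\mathbb D)=o_P(1)$, however $y_n$ and $G_n$ depend on each other.*

***Proof*** If $F\subset\mathbb D$ is finite, then for all $y\in\mathbb D$ within distance $\epsilon$ of $F$,

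$$|G_n(y)|\le\max_F|G_n|+\epsilon L_n=o_P(1)+\epsilon L_n .$$

For (a), let $F$ be an $\epsilon$-net, and let $\epsilon\to0$.

For (b), asymptotic tightness provides finitely many balls of radius $\epsilon/2$ whose union contains $y_n$ with probability at least $1-\epsilon$ for large $n$. Form $F$ by picking a point of $\mathbb D$ from each ball that meets $\mathbb D$, and let $\epsilon\to0$. □

For bounded measurable $f$, put

$$\mu_n(w,h)=n^{1/2}\int f(t,\delta,x)\,\{k_{\phi_0+n^{-1/2}h}(x|w)-k_{\phi_0}(x|w)\}\,d\nu_w(x).$$

**Lemma 2** *We have $|D_fh|\le C\|f\|_\infty\|h\|$ and $n^{-1}\sum_i\mu_n(W_i,h_n)=D_fh_n+o_P(1)$.*

***Proof*** Fix $w$ and $h$. Write $k_n$ and $k_0$ for the two densities in $\mu_n$, and $\sigma(x)=\mathcal S(t,\delta,x)h$. By (2), for each $x$,

$$k_n(x)=c_n\big[k_0(x)\{1+n^{-1/2}\sigma(x)\}+o(n^{-1/2})\big],$$

where $c_n$ does not depend on $x$. Since $k_n\to k_0$ almost everywhere by (6), we have $c_n\to1$. Hence

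$$n^{1/2}\{k_n(x)k_0(y)-k_0(x)k_n(y)\}\to\{\sigma(x)-\sigma(y)\}k_0(x)k_0(y).$$

By (6), the left side is dominated by $\|h\|\{b(x|w)k_0(y)+k_0(x)b(y|w)\}$, whose integral is at most $2C\|h\|$. In particular, by Fubini's theorem, (3) is well defined. Multiplying by $f(t,\delta,x)$ and integrating over $x$ and $y$ gives

$$\mu_n(w,h)\to E\big(f(Z)[\mathcal S(Z)h-E\{\mathcal S(Z)h\mid W\}]\,\big|\,W=w\big).$$

Now fix a ball $\mathbb D=\{\|h\|\le R\}$. For large $n$, (6) shows that $\mu_n(w,\cdot)$ is Lipschitz on $\mathbb D$ with constant $C\|f\|_\infty$, and it vanishes at $0$. Bounded convergence gives $E\mu_n(W,h)\to D_fh$, and with it the bound on $D_f$.

By Chebyshev's inequality, $G_n(h)=n^{-1}\sum_i\mu_n(W_i,h)-D_fh$ is $o_P(1)$ for each fixed $h$. Lemma 1(b) gives $G_n(h_n)I(\|h_n\|\le R)=o_P(1)$. As $R$ is arbitrary and $\|h_n\|=O_P(1)$, the result follows. □

We now construct the ideal imputations. Since $\hat A$ has right-continuous paths, Theorem 1 depends only on the joint law of the $W_i$ and $X_{ij}$. We may therefore realize that law as we please.

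Given the observed data, draw pairs $(X_{ij},X^0_{ij})$ independently over $(i,j)$ as follows. Write $\hat k=k_{\hat\phi^I}(\cdot|W_i)$, $k_0=k_{\phi_0}(\cdot|W_i)$ and $\pi_i=\frac12\int|\hat k-k_0|\,d\nu_{W_i}$.

* With probability $1-\pi_i$, draw a common value $X_{ij}=X^0_{ij}$ from the density $\min(\hat k,k_0)/(1-\pi_i)$.
* With probability $\pi_i$, draw $X_{ij}$ from $(\hat k-k_0)^+/\pi_i$ and, independently, $X^0_{ij}$ from $(k_0-\hat k)^+/\pi_i$.

The marginal densities are $\hat k$ and $k_0$, so the $X_{ij}$ have the required law. Put $Z^0_{ij}=(T_i,\Delta_i,X^0_{ij})$. The joint conditional density of the $X^0_{ij}$ is $\prod_{i,j}k_{\phi_0}(x_{ij}|W_i)$, in which $\hat\phi^I$ does not appear. Thus the vectors $(W_i,Z^0_{i1},\dots,Z^0_{im})$ are i.i.d., with a law that does not depend on $n$. Given $W_i$, the $Z^0_{ij}$ are independent draws from the law of $Z$ given $W=W_i$. In particular, each is distributed as $Z$.

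Until Sect. A.5 we fix $j$ and write

$$\mathbb Q_nf=n^{-1}\sum_if(Z_{ij}),\qquad \mathbb P_nf=n^{-1}\sum_if(Z^0_{ij}).$$

**Lemma 3** *There are variables $L_n=O_P(1)$ such that $n^{1/2}|(\mathbb Q_n-\mathbb P_n)f|\le L_n\|f\|_\infty$ for all bounded measurable $f$. Moreover, for each such $f$,*

$$R_n(f):=n^{1/2}(\mathbb Q_n-\mathbb P_n)f-D_fh_n=o_P(1).$$

***Proof*** Condition on the observed data. With probability tending to one, (6) gives $\pi_i\le Cn^{-1/2}\|h_n\|$ for all $i$. The variable $L_n=2n^{-1/2}\#\{i:Z_{ij}\ne Z^0_{ij}\}$ satisfies the stated inequality. Its conditional mean is at most $2C\|h_n\|$, so it is $O_P(1)$.

Next, $n^{1/2}(\mathbb Q_n-\mathbb P_n)f=n^{-1/2}\sum_i\{f(Z_{ij})-f(Z^0_{ij})\}$ has conditionally independent terms. Its conditional mean is $n^{-1}\sum_i\mu_n(W_i,h_n)$, and its conditional variance is at most $4\|f\|_\infty^2\max_i\pi_i=o_P(1)$. Apply Chebyshev's inequality and Lemma 2. □

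By Assumption 5, $s_0\ge s_0(\tau)>0$, so the functions $v_t$ are uniformly bounded. Put $V_n(t)=n^{1/2}\mathbb Q_nv_t$, and let $\operatorname{TV}$ denote total variation on $[0,\tau]$.

**Lemma 4** *(a) The process $V_n$ is asymptotically tight in $\ell^\infty[0,\tau]$, and uniformly in $t$,*

$$V_n(t)=n^{1/2}\mathbb P_nv_t+D_{v_t}h_n+o_P(1). \tag{7}$$

*(b) If $g_n$ are random left-continuous functions with $\|g_n\|_\infty=o_P(1)$ and $\operatorname{TV}(g_n)=O_P(1)$, then $\sup_t|\int_0^tg_n\,dV_n|=o_P(1)$.*

***Proof*** (a) Write $v_t=v^{(1)}_t-v^{(2)}_t$, where

$$v^{(1)}_t=\frac{\Delta I(T\le t)}{s_0(T)},\qquad v^{(2)}_t=e^{\beta_0^\top X}\int_0^{t\wedge T}\frac{dA_0}{s_0}.$$

The first function depends only on $(T,\Delta)$, so $R_n(v^{(1)}_t)=0$. The second satisfies $\|v^{(2)}_t-v^{(2)}_u\|_\infty\le C|t-u|$. By Lemmas 2 and 3, Lemma 1(a) applies to $t\mapsto R_n(v^{(2)}_t)$, which proves (7).

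Both functions are bounded and nondecreasing in $t$, and $Ev_t(Z)=0$. Thus the first term on the right of (7) is asymptotically tight by (F1). So is the second, as it is the image of $h_n$ under a bounded linear map.

(b) Let $\mathbb D\subset\ell^\infty[0,\tau]$ consist of the right-continuous functions of bounded variation that vanish at $0$, and put $G_n(y)=\sup_t|\int_0^tg_n\,dy|$. For fixed $y$, we have $G_n(y)\le\|g_n\|_\infty\operatorname{TV}(y)=o_P(1)$. Integration by parts shows that $G_n$ is Lipschitz with constant $\|g_n\|_\infty+\operatorname{TV}(g_n)$. Apply Lemma 1(b) with $y_n=V_n$. □

## A.3 Proof of Theorem 1: Regression parameters

Let $\bar N(t)=\mathbb Q_nN(t)$, $\hat s_k(t,\beta)=\mathbb Q_n\{Y(t)X^{\otimes k}e^{\beta^\top X}\}$ and $\hat e=\hat s_1/\hat s_0$. An omitted argument $\beta$ means $\beta_0$. The normalized partial likelihood score and the Breslow estimator at $\beta$ are

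$$U_n(\beta)=\mathbb Q_n\int_0^\tau\{X-\hat e(u,\beta)\}\,dN(u),\qquad A_n(t,\beta)=\int_0^t\frac{d\bar N(u)}{\hat s_0(u,\beta)} .$$

Their derivatives in $\beta$ are $-I_n(\beta)$ and $-H_n(t,\beta)$, where

$$I_n(\beta)=\int_0^\tau\Big(\frac{\hat s_2}{\hat s_0}-\hat e^{\otimes2}\Big)(u,\beta)\,d\bar N(u),\qquad H_n(t,\beta)=\int_0^t\frac{\hat e}{\hat s_0}(u,\beta)\,d\bar N(u).$$

By (F1) and the first part of Lemma 3, $\sup_t|\mathbb Q_nf_t-Ef_t(Z)|=o_P(1)$ whenever $f_t$ is a difference of two families as in (F1). Splitting into positive and negative parts shows that this covers $Y(t)X^{\otimes k}e^{\beta_0^\top X}$, and also $\int_0^tg\,dN$ for fixed bounded Borel $g$. As the covariates are bounded, for $|\beta-\beta_0|\le1$ we get

$$\sup_t|\hat s_k(t,\beta)-s_k(t)|\le o_P(1)+C|\beta-\beta_0|, \tag{8}$$

where the $o_P(1)$ term does not depend on $\beta$.

We work on the event $\mathbb Q_nY(\tau)\ge pr(T=\tau)/2$, whose probability tends to one. On it, $\hat s_0(t,\beta)$ is bounded away from zero for these $\beta$. In $I_n$ and $H_n$, replace first $\hat s_k$ by $s_k$, and then $d\bar N$ by its mean $s_0\,dA_0$. This gives

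$$|I_n(\beta)-I^F|+\sup_t|H_n(t,\beta)-H(t)|\le o_P(1)+C|\beta-\beta_0|. \tag{9}$$

By the definition of $V_n$,

$$s_0\,dV_n=n^{1/2}\,d(\mathbb Q_nM)=n^{1/2}(d\bar N-\hat s_0\,dA_0). \tag{10}$$

Since $\hat s_1-\hat e\hat s_0=0$, we may replace $dN$ by $dM$ in $U_n(\beta_0)$. Hence

$$n^{1/2}U_n(\beta_0)=n^{1/2}\mathbb Q_nS^F_{\rm eff}+\int_0^\tau(e-\hat e)s_0\,dV_n .$$

The functions $s_k$ and $\hat s_k$ are left-continuous, with supremum and total variation at most $C$. The same then holds for $(e-\hat e)s_0$, which tends uniformly to zero in probability by (8). Lemmas 4(b) and 3 therefore give

$$n^{1/2}U_n(\beta_0)=n^{1/2}\mathbb P_nS^F_{\rm eff}+D_{\rm eff}h_n+o_P(1)=O_P(1).$$

By (9) and Assumption 4, there are $r,\lambda>0$ such that, with probability tending to one, all eigenvalues of $I_n(\beta)$ are at least $\lambda$ on the ball $|\beta-\beta_0|\le r$. On that ball,

$$(\beta-\beta_0)^\top U_n(\beta)\le|\beta-\beta_0|\,|U_n(\beta_0)|-\lambda|\beta-\beta_0|^2 .$$

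With probability tending to one, the right side is negative on the boundary. The concave log partial likelihood then has its unique maximizer $\hat\beta_j$ inside the ball. Setting $\beta=\hat\beta_j$ gives $|\hat\beta_j-\beta_0|\le|U_n(\beta_0)|/\lambda=O_P(n^{-1/2})$.

Integrating $I_n$ along the segment from $\beta_0$ to $\hat\beta_j$ and using (9), we obtain $U_n(\beta_0)=\{I^F+o_P(1)\}(\hat\beta_j-\beta_0)$. Thus

$$n^{1/2}(\hat\beta_j-\beta_0)=(I^F)^{-1}\big(n^{1/2}\mathbb P_nS^F_{\rm eff}+D_{\rm eff}h_n\big)+o_P(1). \tag{11}$$

## A.4 Proof of Theorem 1: Cumulative baseline hazard

The function $g_n=s_0/\hat s_0-1$ meets the conditions of Lemma 4(b), for the same reasons as $(e-\hat e)s_0$. By (10), uniformly in $t$,

$$n^{1/2}\{A_n(t,\beta_0)-A_0(t)\}=\int_0^t\frac{s_0}{\hat s_0}\,dV_n=V_n(t)+o_P(1).$$

Since $\hat A_j(t)=A_n(t,\hat\beta_j)$, the mean value theorem and (9) give, again uniformly in $t$,

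$$n^{1/2}\{\hat A_j(t)-A_0(t)\}=V_n(t)-H(t)^\top n^{1/2}(\hat\beta_j-\beta_0)+o_P(1). \tag{12}$$

## A.5 Proof of Theorem 1: Joint convergence

By (11), (12) and Lemma 4(a), $n^{1/2}(\hat\beta_j-\beta_0,\hat A_j-A_0)$ is asymptotically tight for each $j$. Hence so is the average over $j$.

Insert (7) and (11) into (12), and average (11) and (12) over $j$. Then substitute (4) for $h_n$, as the bound on $D_f$ in Lemma 2 permits. The result is (5).

The summands in (5) are fixed functions of the i.i.d. vectors $(W_i,Z^0_{i1},\dots,Z^0_{im})$. The terms $S^F_{\rm eff}(Z^0_{ij})$ and $v_t(Z^0_{ij})$ are bounded and centered. For bounded $f$, the sum $n^{-1/2}\sum_iD_fq(W_i)$ converges in distribution by Assumption 7 and continuity of $D_f$, so $D_fq(W)$ is centered and square integrable by (F3). The finite-dimensional distributions of (5) therefore converge to centered normal laws, and (F2) gives the tight Gaussian limit.

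The first component of the limit has covariance $(I^F)^{-1}\operatorname{var}(\xi_1)(I^F)^{-1}$. Because the $Z^0_{1j}$ are conditionally independent given $W_1$,

$$\begin{aligned}\operatorname{var}\xi_1&=E\operatorname{var}(\xi_1\mid W_1)+\operatorname{var}E(\xi_1\mid W_1)\\&=m^{-1}E\big[\operatorname{var}\{S^F_{\rm eff}(Z)\mid W\}\big]+\operatorname{var}\big[E\{S^F_{\rm eff}(Z)\mid W\}+D_{\rm eff}\,q(W)\big]=\Sigma .\end{aligned}$$

This proves Theorem 1. □
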